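# On the Cost of Exact Computation with an Infinitely Wide Convolutional Net

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work does it take to find out exactly what an infinitely wide convolutional net predicts on one test image? For $n$ training images of size $P\times Q$ and a net with $L$ convolutional layers and global average pooling, Arora et al. (2019) gave a dynamic program that builds the *Convolutional Neural Tangent Kernel (CNTK)* matrix in time $O(n^2P^2Q^2L)$.

We prove, with no complexity assumption, that this bound is optimal in all four parameters at once. The lower bound holds for a single prediction, on almost every input, at any depth polynomial in the image size. It holds even if arithmetic and branching are free and the algorithm may call *arbitrary smooth functions* of boundedly many arguments at unit cost. For calls to the usual elementary functions, we determine the optimal number of calls per kernel value *exactly*, at every depth. For the 11-layer CIFAR-10 kernel it is $10{,}406{,}365$, which is $99.2\%$ of what the dynamic program uses.

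## 1 Introduction

How much work does it take to evaluate an infinitely wide convolutional net? In the regime of Jacot et al. (2018), training such a net amounts to kernel regression, and Arora et al. (2019) showed how to compute the kernel exactly. With global average pooling (GAP), their dynamic program evaluates one angle for each pair of images, each pair of pixels and each layer. The resulting $O(n^2P^2Q^2L)$ running time is the main obstacle to using the kernel.

There are reasons to suspect that much of this work is avoidable. A prediction is one number, so it might not require the whole kernel matrix. Sums over pairs of pixels can often be shortened by the fast Fourier transform. The factor $L$ looks least secure of all, because an infinite net has no weights to read and its input does not grow with depth. Indeed, the fully-connected ReLU kernel of any depth collapses to one univariate function of the cosine between its inputs (Zandieh et al., 2021). This leads to the question:

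> *Can any exact algorithm, with any library of special functions, beat the dynamic program?*

**Our contributions.** We show that the answer is no for smooth functions of bounded arity. One prediction requires $\Omega(n^2P^2Q^2L)$ calls at every polynomial depth, even if the functions are designed for the architecture and all arithmetic is free (Theorem 4.1). For elementary functions, the optimal number of calls for one kernel value is

$$M=(L-1)(P^2-2)(Q^2-2)+\big(P^2-\lfloor 2P/3\rfloor\big)\big(Q^2-\lfloor 2Q/3\rfloor\big) \tag{1}$$

at every depth, against $P^2Q^2L$ for the dynamic program (Theorem 4.2). Preprocessing each image separately does not lower either bound (Corollary 4.3). To our knowledge, the only unconditional bound known before was the time needed to read the input.

The results concern exact computation on real inputs. They do not restrict approximation algorithms.

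### 1.1 Notation

Let $G=[P]\times[Q]$. An image $x$ assigns a vector $x_p\in\mathbb R^C$ to each pixel $p\in G$. Throughout, $P,Q\ge3$, $C\ge2$ and $L\ge2$. Filters are $3\times3$ with zero padding, as in the experiments of Arora et al. The test image is $x^0$, the training images are $x^1,\dots,x^n$, and $X\in\mathbb R^d$ lists all their coordinates. We write $\mathbb R(X)$ and $\mathbb C(X)$ for the fields of rational functions in $X$, and $\mathrm i$ for the imaginary unit. Measure means Lebesgue measure.

## 2 Related Work

Zandieh et al. (2021) and Han et al. (2022) approximate the CNTK by sketching, in time linear in the number of pixels. They quote $\Omega(P^2Q^2L)$ for exact evaluation, but this refers to the running time of the dynamic program. Theorem 4.1 makes it a lower bound for the problem.

Backurs et al. (2017) and Alman et al. (2020) prove near-quadratic lower bounds in the number of data points for several kernel problems, assuming the Strong Exponential Time Hypothesis. Closest to our question is the work of Saha et al. (2026), who show that the layers and heads of a transformer cannot be amortized. In large embedding dimension they extract independent matrix products from derivatives of the output, which bounds circuits with arithmetic, $\exp$ and $\log$ gates. Lin and Myrisiotis (2026) extend that bound to machines with branching. There, each layer brings new weights in which to encode a new instance. The CNTK has no such weights, and we allow arbitrary smooth gates.

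The closest precedent for Theorem 4.2 is due to Shamos and Yuval (1976), who use analytic continuation to show that the mean distance among $n$ points needs $\binom n2$ square roots. Grigoriev et al. (1995) count roots and exponentials for general radical expressions. Those arguments concern algebraic functions, whereas the CNTK nests transcendental functions $L$ deep.

Several ingredients of our proof are classical. Counting operations by transcendence degree goes back to Motzkin and Belaga (see Bürgisser et al., 1997). Hilbert and Ostrowski (1920) observed that smooth superpositions satisfy algebraic relations among their derivatives; Filom et al. (2020) develop this for neural nets. Lemma 4.1 combines these two ideas. Varying constants of integration is the basic device of differential Galois theory (Kolchin, 1973). We also use the theorem of Ax (1971), adjoining exponentials of the coordinates as do Marcotte and Bruna (2026). The new step is to show that the CNTK has $\Omega(P^2Q^2L)$ algebraically independent derivatives of *bounded* order.

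## 3 The CNTK and the Model of Computation

**CNTK formula.** We write the dynamic program on a layered graph. A *node* is a tuple $v=(i,j,p,p',h)$ with $0\le i\le j\le n$, $p,p'\in G$ and $0\le h\le L$. It has *pair* $(i,j)$, *shift* $p'-p$ and *layer* $h$. Its predecessors are those tuples $u=(i,j,p+o,p'+o,h-1)$, $o\in\{-1,0,1\}^2$, that are nodes, and we write $u\to v$. Edges preserve the pair and the shift.

Nodes in layer $0$ are *sources*, and carry the values $k_v=\langle x^i_p,x^j_{p'}\rangle$. Let $\mathcal A$ be the $G\times G$ matrix with entry $1/9$ when $\|p-p'\|_\infty\le1$ and $0$ otherwise. Put $a^{(h)}(x)=\mathcal A^h(\|x_p\|^2)_{p\in G}$. For $h\ge1$ define

$$
\begin{aligned}
A_v&=a^{(h)}_p(x^i)\,a^{(h)}_{p'}(x^j), & s_v&=\tfrac19\sum_{u\to v}k_u, & e_v&=\sqrt{A_v-s_v^2},\\
\theta_v&=\arccos\big(s_v/\sqrt{A_v}\big), & \alpha_v&=1-\theta_v/\pi, & k_v&=\alpha_vs_v+e_v/\pi .
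\end{aligned}\tag{2}
$$

Set $\tau_v=0$ in layer $1$. In later layers and at the output, set

$$\tau_v=\tfrac19\sum_{u\to v}(\alpha_u\tau_u+k_u),\qquad H_{ij}=\sum_{v=(i,j,p,p',L)}\alpha_v\tau_v. \tag{3}$$

Then $H_{ij}/(PQ)^2$ is the CNTK with GAP of $x^i$ and $x^j$. In the notation of Arora et al., the quantities in layer $h$ are $\Sigma^{(h-1)}=9s$, $K^{(h)}=k$, $\dot K^{(h)}=\alpha/9$ and $\Theta^{(h-1)}=9\tau$.

**Targets.** We consider any $f(X)=\Psi(H)$, where $\Psi$ is a real rational function of the entries $H_{ij}$, $i\le j$. Lemma B.3 shows that $f$ is defined almost everywhere. A pair $i<j$ is *active* if $\Psi_{ij}=\partial\Psi/\partial H_{ij}$ is not identically zero. Let $m$ be the number of active pairs.

One kernel value has $m=1$. For labels $y\neq0$, the prediction is

$$f_{ntk}=\mathbf h^\top\mathbf H^{-1}y,\qquad \mathbf h=(H_{0i})_{i\in[n]},\quad \mathbf H=(H_{ij})_{i,j\in[n]},$$

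and it has $m=\binom{n+1}2$. To see this, put $\beta=\mathbf H^{-1}y$ and $w=\mathbf H^{-1}\mathbf h$. The partial derivatives are $\beta_j$ and $-(w_i\beta_j+w_j\beta_i)$. None vanishes identically, since $\mathbf H^{-1}$ ranges over all invertible symmetric matrices and $w$ over all vectors. The same holds with a ridge term.

**Programs.** A *program* is a finite straight-line computation on $X$. Real constants, the operations $+,-,\times,\div$, and square roots of positive numbers are free. Every other instruction is a *call*, which applies a function with open domain to earlier results. Different calls may use different functions, and these may depend on $n,P,Q,C,L$ and $\Psi$. A call is *elementary* if its function is $\exp$, $\log$, $\sin$, $\cos$, $\tan$, $\arcsin$, $\arccos$ or $\arctan$.

The *cost* of $f$, for a given class of calls, is the least number of calls in a program that agrees with $f$ on **some set of positive measure**.

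This definition makes control flow free. An algorithm with comparisons, loops, integer rounding, table lookups or random bits executes one of countably many programs on each input. A program with fewer calls than the cost is correct only on a null set. So every exact algorithm makes at least that many calls on **almost every input**.

## 4 Lower Bounds

The following lemma, proved in Appendix A, reduces lower bounds to a question about derivatives.

**Lemma 4.1.** *Let $f$ be a quotient of real-analytic functions on a connected open subset of $\mathbb R^d$ of full measure. Suppose that $N$ partial derivatives of $f$, each of order at most $q$, are algebraically independent over $\mathbb R(X)$. Then the cost of $f$ is at least $N/\binom{q+b}{b}$ for calls to $C^q$ functions of at most $b$ arguments, and at least $N$ for elementary calls.*

**Theorem 4.1 (Optimality against arbitrary smooth calls).** *Fix integers $r\ge2$ and $b\ge1$. Suppose $P,Q\ge12r+32$ and $L\le(PQ)^{r-1}$. For calls to arbitrary $C^{2r}$ functions of at most $b$ arguments, the cost of $\Psi(H)$ is*

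$$\Omega_{r,b}\big(m\,P^2Q^2L\big).$$

*In particular, one kernel value costs $\Theta(P^2Q^2L)$ and one prediction costs $\Theta(n^2P^2Q^2L)$.*

The proof is in Appendix C, and the upper bounds come from the dynamic program. Three points help to place the theorem.

1. The bound can exceed any fixed power of the input length, since one kernel value has only $2PQC$ inputs at every depth.
2. The factor $L$ is caused by convolution. In the same model, a fully-connected ReLU kernel value costs at most one call at any depth.
3. Some smoothness is necessary. With merely continuous univariate calls, the superposition theorem of Kolmogorov (1957) computes a kernel value on a cube with $O((PQC)^2)$ calls, whatever the depth.

For elementary calls we obtain the exact constant, with no restriction on depth.

**Theorem 4.2 (Exact cost for elementary calls).** *Let $M$ be as in (1). For elementary calls, the cost of $\Psi(H)$ is at least $mM$. The cost of one kernel value is exactly $M$, and one algorithm attains it on almost every input.*

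The proof is in Appendix D. Because both bounds are linear in $m$, they also limit what can be shared between kernel values.

**Corollary 4.3 (Preprocessing does not help).** *Both lower bounds for one kernel value remain true if calls whose arguments are computed from a single image are not counted.*

To prove the theorems, we first show that the angles $\theta_v$ between distinct images are algebraically independent. Any algebraic relation among the derivatives of $f$ therefore survives when an arbitrary constant is added to each $\alpha_v$. In effect, a net with no weights acquires one adjustable weight per node.

For Theorem 4.1, we use these weights to lay wires through the graph. The wires bring a different set of $r$ sources to each of $\Omega(mP^2Q^2L)$ nodes. We then push those nodes toward the singularity of $\arccos$ at $1$, where each one dominates its own derivative of order $2r$. These derivatives can be varied independently, so no relation among them exists. For Theorem 4.2, we instead expand at large weights, where the kernel becomes an iterated matrix product.

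## 5 Counts for CIFAR-10

Table 1 evaluates (1) for the architectures tested by Arora et al. As in their paper, depth means $L+1$.

| Depth | Dynamic program | Optimum $M$ | Ratio |
|---|---|---|---|
| 3 | 2,097,152 | 2,050,493 | 97.8% |
| 4 | 3,145,728 | 3,094,977 | 98.4% |
| 6 | 5,242,880 | 5,183,945 | 98.9% |
| 11 | 10,485,760 | 10,406,365 | 99.2% |
| 21 | 20,971,520 | 20,851,205 | 99.4% |

*Table 1: Elementary calls for one value of the CNTK with GAP on $32\times32$ images.*

With $n=50{,}000$ and depth 11, one exact prediction needs more than $1.3\times10^{16}$ elementary calls on almost every input of this shape. These numbers come from Theorem 4.2. Theorem 4.1 requires larger images, and its constant is small.

## 6 Conclusion

The CNTK dynamic program cannot be improved by more than a constant factor at polynomial depth, even with an arbitrary smooth library. With the standard library, only a lower-order fraction of its calls can be saved. Within this model, a substantially faster method must give up exactness or change the architecture. We do not know how many bits of precision are needed before the factor $L$ becomes unavoidable.

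## A Proofs of Lemma 4.1 and Corollary 4.3

*Proof of Lemma 4.1.* Let a program with $t$ calls agree with $f$ on a set $E$ of positive measure. Its output $g$ is $C^q$ on an open set. The points where a $C^1$ function vanishes but its gradient does not form a hypersurface, which is null. Applying this repeatedly to $f-g$ and its derivatives shows that $f$ and $g$ have the same derivatives up to order $q$ almost everywhere on $E$.

Let $K$ be the countable field generated by the program's constants, and let $J=(J_1,\dots,J_N)$ be the independent derivatives. For each nonzero polynomial $R$ over $K$, the function $R(X,J(X))$ is not identically zero, so its zero set is null. There are countably many $R$. Hence we can choose $X_0\in E$ at which the derivatives of $f$ and $g$ agree and the *numbers* $J_1(X_0),\dots,J_N(X_0)$ are algebraically independent over $K(X_0)$.

For each call, record all derivatives of its function of orders $0,\dots,q$, at the arguments it receives on input $X_0$. This gives a set $Z$ of at most $t\binom{q+b}b$ numbers. By the chain rule and induction along the program, every derivative of order at most $q$ of every intermediate result at $X_0$ is algebraic over $K(X_0,Z)$. Therefore $N\le|Z|$.

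For an elementary function $\varphi$, all derivatives at $u$ are algebraic over $\mathbb Q(u,\varphi(u))$. It then suffices to record one number per call. ∎

*Proof of Corollary 4.3.* Suppose a program with $t$ counted calls and $t'$ uncounted calls computes the kernel on a set $E$ of positive measure. Fix $N$. By Lebesgue's density theorem, $E$ has density greater than $1-N^{-2}$ in some product of two cubes. Draw $N$ images uniformly from each cube. By a union bound, all $N^2$ pairs lie in $E$ with positive probability.

The sum of these $N^2$ kernel values has $m=N^2$. On a set of positive measure it is computed with $N^2t+Nt'$ calls, by reusing the single-image calls. Apply either theorem, divide by $N^2$, and let $N\to\infty$. ∎

## B Adding Weights to the Recursion

### B.1 The Domain

A node in layers $1,\dots,L$ is *cross* if $i<j$, *self* if $i=j$ and $p\ne p'$, and *trivial* otherwise. Edges do not mix these kinds. At a trivial node, $\alpha_v=1$ and $k_v=s_v$ is a polynomial in $X$. Let $V$ be the set of cross nodes. For $v$ in layer $2$ or later, Cauchy–Schwarz gives

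$$\tfrac19\sum_{u\to v}\sqrt{A_u}\le\sqrt{A_v}. \tag{4}$$

Let $\mathcal U$ be the open set of $X$ such that $A_v>s_v^2$ at every nontrivial node of layer $1$.

**Lemma B.1.** *The set $\mathcal U$ is connected and has full measure. It contains a point at which the first channel is zero and all other coordinates are positive. On $\mathcal U$, every nontrivial node has $e_v>0$ and $k_v>0$, so all quantities in (2) and (3) are analytic.*

*Proof.* A node of layer $1$ has $A_v=s_v^2$ exactly when its two zero-padded patches are linearly dependent. This means that $\lambda x^i_{p+o}=\mu x^j_{p'+o}$ for all $o$ and some ratio $(\lambda:\mu)$.

Fix the ratio, say with $\lambda\neq0$. The equations with $p+o\in G$ impose at least $4C$ independent linear conditions. (When $i=j$, order the pixels along $p'-p$ to make the system triangular.) So the complement of $\mathcal U$ is an algebraic set of codimension at least $4C-1\ge2$. Such a set is null and does not disconnect $\mathbb R^d$. The same count with $C-1$ channels shows that $\mathcal U$ meets the subspace with zero first channel in a dense subset.

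Finally, $e_u>0$ implies $0<k_u<\sqrt{A_u}$. The last claim follows from (4) by induction on the layer. ∎

### B.2 Independence of the Angles

We use the following form of Theorem 3 of Ax (1971).

**Theorem (Ax).** *Let $y_1,\dots,y_N$ be holomorphic on a connected open subset of $\mathbb C^d$, and linearly independent over $\mathbb Q$ modulo constants. Then the field generated by all $y_\ell$ and $\exp y_\ell$ has transcendence degree over $\mathbb C$ at least $N+\operatorname{rank}(\partial y/\partial X)$.*

We also use a standard fact about a field of characteristic zero: square roots of nonzero elements that are pairwise distinct modulo squares are linearly independent over the field.

Let $\mathcal F$ be the field generated over $\mathbb C(X)$ by the functions $\theta_v,e_v$ of all self nodes. It contains every $H_{ii}$.

**Lemma B.2.** *The functions $\theta_v$, $v\in V$, are algebraically independent over $\mathcal F$.*

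*Proof.* Work on a small complex ball around a point of $\mathcal U$. By (2), the functions $s_v$, $e_v$ and

$$Y_v=\exp(2\mathrm i\theta_v)=\frac{s_v+\mathrm ie_v}{s_v-\mathrm ie_v}$$

are algebraic over the field generated by $\mathbb C(X)$ and the earlier-layer angles of the same pair. Let $T$ be a maximal family of self angles that is $\mathbb Q$-linearly independent modulo constants. Then $\mathcal F$ is algebraic over $\mathbb C(X,T)$.

Let $T_h$ consist of $T$ and the cross angles of layers at most $h$. We prove by induction on $h$ that $T_h$ is algebraically independent over $\mathbb C(X)$.

It suffices to prove that $T_h$ is $\mathbb Q$-linearly independent modulo constants. Indeed, the family $(X,\mathrm iT_h)$ then has the same property, as one sees from real and imaginary parts at real points. By Ax's theorem, this family and its exponentials have transcendence degree at least $2d+|T_h|$. Removing the $d$ exponentials of coordinates loses at most $d$, and the other exponentials are algebraic over $\mathbb C(X,T_h)$. So $\mathbb C(X,T_h)$ has transcendence degree $d+|T_h|$.

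This settles $h=0$. For $h\ge1$, take an integer combination of $T_h$ that is constant, with coefficients $\lambda_v$ on the cross nodes of layer $h$. By induction it is enough to show that every $\lambda_v=0$. Write $\Delta_v=A_v-s_v^2$.

*Case $h=1$.* View $\Delta_v$ as a function of one coordinate of either patch, with the others generic. It is a quadratic with no real root, because the other coordinates already make the patches independent. Since $P,Q\ge3$, distinct cross nodes $v,w$ involve different sets of coordinates. Using a coordinate that occurs in only one of them, we see that $\Delta_v\Delta_w$ is not a square in $\mathbb C(X)$. Hence the $e_v$ are linearly independent over $\mathbb C(X)$.

Fix $v=(i,j,p,p',1)$. Let $\partial$ and $\partial'$ differentiate in the first channel of $x^i_p$ and of $x^j_{p'}$. The operator $\partial\partial'$ kills $T$ and maps each cross angle $\theta_w$ of layer $1$ into $\mathbb C(X)e_w$. Applying it to the relation gives $\lambda_v\,\partial\partial'\theta_v=0$. At a point of $\mathcal U$ with zero first channel, $\partial\partial'\theta_v=-1/(9e_v)\ne0$. Since $\mathcal U$ is connected, $\lambda_v=0$.

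*Case $h\ge2$.* Let $K$ be the algebraic closure of $\mathbb C(X,T_{h-2})$. For cross nodes $u$ of layer $h-1$ we have $s_u,e_u\in K$ and $s_u\ne0$. By induction, their values $k_u$ are algebraically independent over $K$.

Exponentiating the relation gives $\prod_vY_v^{\lambda_v}\in K$. Apply the derivation $\sum_uk_u\,\partial/\partial k_u$, extended to the algebraic closure of $K(k)$. It fixes $s_v$, kills $A_v$, and sends $Y_v$ to $-2\mathrm iY_vs_v/e_v$. Thus

$$\sum_v\lambda_v\,s_v/e_v=0 .$$

It remains to check that the $\Delta_v$ are distinct modulo squares in $K(k)$. Each $\Delta_v=(\sqrt{A_v}-s_v)(\sqrt{A_v}+s_v)$ is squarefree in $K[k]$. So if $\Delta_v\Delta_w$ is a square, the two polynomials are proportional. The linear forms $s_v,s_w$ have coefficients in $\{0,1/9\}$, which forces $s_v=s_w$ and $A_v=A_w$.

The first equality shows that $v$ and $w$ have the same pair. The second shows that the rows of $\mathcal A^h$ at their first pixels are proportional, and likewise at their second pixels. As $\mathcal A$ is symmetric, $\ker\mathcal A^h=\ker\mathcal A$, so the corresponding rows of $\mathcal A$ are proportional. Different rows of $\mathcal A$ have different supports. Hence $v=w$. ∎

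### B.3 Offsets

For $c\in\mathbb R^V$, modify (2) at each cross node by setting

$$\alpha_v=1-\theta_v/\pi+c_v .$$

All other formulas are kept, so $c_v$ affects later layers. Consider the open set of $(X,c)\in\mathcal U\times\mathbb R^V$ on which the modified recursion has $A_v>s_v^2$ at every cross node. Let $\mathcal R$ be its connected component containing $\mathcal U\times\{0\}$. From now on, all quantities are regarded as functions on $\mathcal R$. For any first-order derivative $\partial$,

$$\partial\alpha_v=\partial c_v+\frac1{\pi e_v}\Big(\partial s_v-\frac{s_v\,\partial A_v}{2A_v}\Big),\qquad\text{and if }\partial A_v=0,\quad \partial k_v=s_v\,\partial c_v+\alpha_v\,\partial s_v. \tag{5}$$

Let $\mathcal S$ be the ring generated by $\mathcal F$ and all $\alpha_v,e_v,1/e_v$ with $v\in V$. It is an integral domain because $\mathcal R$ is connected. It contains every $H_{ij}$. By (5) and induction on the layer, it is closed under differentiation in $X$ and $c$.

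**Lemma B.3.** *The $\alpha_v$, $v\in V$, are algebraically independent over $\mathcal F$, and restriction to $c=0$ is injective on $\mathcal S$. The entries $H_{ij}$, $i\le j$, are algebraically independent over $\mathbb C$, both on $\mathcal R$ and at $c=0$.*

*Proof.* By Lemma B.2, a nonzero polynomial in the $\alpha_v$ over $\mathcal F$ has nonzero restriction. The equations $e_v^2=A_v-s_v^2$ show that $\mathcal S$ is algebraic over $\mathcal F[\alpha]$. So a nonzero $g\in\mathcal S$ satisfies a polynomial equation over $\mathcal F[\alpha]$ with nonzero constant term. If $g$ restricted to zero, that constant term would too, which is impossible.

Each $H_{ii}$ is positive and homogeneous of degree two in $x^i$, so rescaling the images gives any positive diagonal. At $c=0$ we have $\tau_v>0$ in layer $L$, so the last-layer offsets then give arbitrary off-diagonal entries. The $H_{ij}$ are therefore independent on $\mathcal R$, and by injectivity also at $c=0$. ∎

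In particular, restriction extends injectively to the fraction field of $\mathcal S$, which contains $f=\Psi(H)$ and all its derivatives.

**Lemma B.4 (Jacobian criterion).** *Let $J_1,\dots,J_N$ be partial derivatives of $f$ in $X$. Suppose $\partial J/\partial c$ has rank $N$ at a point of $\mathcal R$ where the denominator of $\Psi(H)$ is nonzero. Then the restrictions of $J_1,\dots,J_N$ to $c=0$ are algebraically independent over $\mathbb R(X)$.*

*Proof.* By Lemma B.3, a polynomial identity $R(X,J)=0$ at $c=0$ holds on all of $\mathcal R$. The map $(X,c)\mapsto(X,J)$ is a submersion at the given point, so its image contains an open set. Hence $R=0$. ∎

## C Proof of Theorem 4.1

### C.1 Wirings

Suppose some cross nodes are declared *open*. A source *reaches* a node if a directed path joins them and all intermediate nodes of the path are open.

**Definition C.1.** A *wiring of order $r$* consists of a choice of open nodes, a set $W$ of open nodes called *probes*, and a set $S_u$ of $r$ sources for each $u\in W$. Probes belong to active pairs and to layers less than $L$. We require:

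1. No two probes have a common successor.
2. Every source in $S_u$ reaches $u$.
3. If $u\neq u'$ are probes and $u\to w$, then some source in $S_{u'}$ does not reach $w$.

**Lemma C.1.** *Under the hypotheses of Theorem 4.1, there is a wiring of order $r$ or of order $1$ with $|W|=\Omega_r(mP^2Q^2L)$.*

**Lemma C.2.** *Given a wiring of order $r\ge1$, the function $f$ at $c=0$ has $|W|$ partial derivatives of order $2r$ that are algebraically independent over $\mathbb R(X)$.*

Theorem 4.1 follows from these two lemmas and Lemma 4.1 with $q=2r$.

### C.2 Proof of Lemma C.1

We treat separately each active pair and each shift $t$ with $|t_1|\le P/2$ and $|t_2|\le Q/2$. There are at least $mPQ$ such choices, and no edges run between them. For one choice, the nodes of a layer form a rectangle with sides at least $P/2$ and $Q/2$. Regard the layer as time. An edge is then a move of length at most one, where all distances are in $\ell_\infty$.

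Put $D=3r+8$, so that $P,Q\ge4D$. Inside the rectangle, place an array of $D\times D$ cells with $2\lfloor P/(4D)\rfloor$ rows and $2\lfloor Q/(4D)\rfloor$ columns. It has $\nu\ge PQ/(16D^2)$ cells. Since the number of rows is even, there is a cycle that visits every cell once and steps between cells sharing a side. Let $\Lambda=(r+1)D+1$.

If $L<\Lambda$, open one node of layer $1$ in each cell, always at the same position. Make it a probe, and let $S_u$ contain only the source at that position. This is a wiring of order $1$ with at least $mPQ\nu$ probes, which suffices.

Now let $L\ge\Lambda$. At time $0$, place a *token* of type $\ell$ at position $(3\ell,3\ell)$ of each cell, for every $\ell\in[r]$. Identify each token with the source where it starts. Tokens will move and emit copies. A node is open exactly when a token or a copy occupies it.

We run $\min(\lfloor L/\Lambda\rfloor,\nu^{r-1})$ rounds of $\Lambda$ steps, numbered from $0$. Write the round number in base $\nu$ with $r-1$ digits, and assign one digit to each type $2,\dots,r$. A round has four stages.

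- **(a)** For $\ell=2,\dots,r$ in turn, spend $D$ steps as follows. If digit $\ell$ has changed since the previous round, move all tokens of type $\ell$ in a straight line to their position in the next cell of the cycle. Otherwise, and in round $0$, wait.
- **(b)** In $D$ steps, each token of type $\ell$ sends a copy straight to position $(3\ell,3r+4)$ of its cell. Tokens stay put, and copies wait on arrival.
- **(c)** In $D$ steps, the copies move straight to $(3r+4,3r+4)$ and wait. The node they occupy at the end is a probe $u$, and $S_u$ is the set of $r$ tokens in its cell.
- **(d)** In one more step, the copies disappear.

Conditions 1 and 2 are immediate. For condition 3, we claim that two occupants descending from different sources are always at distance at least $3$, unless they are copies in the same cell during stage (c).

In stage (a), a moving token of type $\ell$ keeps one coordinate congruent to $3\ell$ modulo $D$. This separates it from the resting tokens of other types. Moving tokens stay at least $D/2$ apart, since they traverse distinct edges of the cycle in step. In stages (b) and (c), every occupant stays in $[3,3r+4]^2$ within its cell, which separates different cells. Within a cell, the first coordinate separates types in stage (b), and the second separates copies from tokens in stage (c). This proves the claim.

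If an edge joins an occupant at time $h$ to one at time $h+1$, then the latter, or the token emitting it, was within distance $2$ of the former at time $h$. By induction on time, the only open nodes reached by the source of a token are those occupied by that token, by its copies, or by stage (c) copies in its current cell. Moreover, a successor $w$ of a probe $u$ has no open predecessor other than $u$. So the token sources that reach $w$ are exactly those in $S_u$.

The sets $S_u$ are distinct. The token of type $1$ identifies the cell. The token of type $\ell\ge2$ has advanced along the cycle by digit $\ell$ modulo $\nu$, so the other tokens identify the round. This gives condition 3.

Finally, $\Lambda\le L\le(PQ)^{r-1}$ implies that there are $\Omega_r(L)$ rounds. Each supplies $\nu$ probes for each of at least $mPQ$ choices of pair and shift. ∎

### C.3 Proof of Lemma C.2

We find a point of $\mathcal R$ at which Lemma B.4 applies.

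**Step 1: the input.** Choose a symmetric array $H^*$ of positive numbers at which the denominator of $\Psi$ is nonzero and $\Psi_{ij}\ne0$ for all active pairs. Take $X^*\in\mathcal U$ with zero first channel and all other coordinates positive. Rescale the images so that $H_{ii}=H^*_{ii}$.

With $X=X^*$ fixed, let $\mathcal K$ be the set of vectors $(k_v)_{v\in V}$ such that

$$0<s_v=\tfrac19\sum_{u\to v}k_u<\sqrt{A_v}\qquad\text{for all }v\in V .$$

This set is convex and contains the values at $c=0$. Every point of $\mathcal K$ is produced by offsets that depend analytically on it, namely

$$\alpha_v=(k_v-e_v/\pi)/s_v,\qquad c_v=\alpha_v-1+\theta_v/\pi. \tag{6}$$

Since $\mathcal K$ is connected, all these offsets satisfy $(X^*,c)\in\mathcal R$.

**Step 2: a boundary point of $\mathcal K$.** Let $\delta\in[0,1/2]$. We assign the $\alpha_v$ layer by layer, set $k_v=\alpha_vs_v+e_v/\pi$, and maintain $0\le s_v\le\sqrt{A_v}$.

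In the current layer, give $\alpha_v=\delta$ to nodes that are not open and $\alpha_v=1/2$ to open nodes that are not probes. Give probes the provisional value $0$. Then $0\le k_v\le(\frac12+\frac1\pi)\sqrt{A_v}$. By (4), every node $w$ of the next layer has $s_w<\sqrt{A_w}$.

Each probe $u$ has $s_u>0$. In layer $1$ this follows from the choice of $X^*$. In later layers, $u$ has an open predecessor $v$, and $\alpha_v>0$ implies $k_v>0$. Now increase $\alpha_u$ until some successor $w$ first has $s_w=\sqrt{A_w}$. Call all successors with this equality *saturated*. By condition 1, different probes do not interfere. All values so constructed are continuous in $\delta$.

For a source $z$, a node $w$ of layer $h$ and a probe $u$, define

$$\omega(z,w)=9^{-h}\sum_{\text{paths from }z\text{ to }w}\ \prod_{v\text{ intermediate}}\alpha_v,\qquad \Omega_u(w)=\prod_{z\in S_u}\omega(z,w).$$

At $\delta=0$, $\omega(z,w)$ is positive if $z$ reaches $w$, and zero otherwise. By conditions 2 and 3 and continuity, we can fix $\delta>0$ such that

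$$\Omega_u(w)>\sum_{u'\ne u}\Omega_{u'}(w)\qquad\text{whenever }u\in W\text{ and }u\to w. \tag{7}$$

Now all $\alpha_v$, $s_v$ and $k_v$ are positive. Multiply the last-layer $\alpha_v$ of each pair by a positive constant so that $H_{ij}=H^*_{ij}$. This does not affect (7). Let $k^*$ be the resulting vector.

By (3), $H_{ij}$ is a polynomial $\Phi_{ij}(\alpha,k)$ with nonnegative coefficients. It involves $\alpha_w$ for every node $w$ of that pair in layer $2$ or later. So for each saturated $w$, the value $\beta_w=\partial\Phi_{ij}/\partial\alpha_w$ at the constructed point is positive.

**Step 3: approaching the boundary.** For small $\epsilon>0$ and $\eta\in\mathbb R^W$ near the all-ones vector $\mathbf 1$, put

$$k_u=k_u^*-9\epsilon^2\eta_u^2\quad(u\in W),\qquad k_v=k_v^*\quad(v\notin W).$$

This point lies in $\mathcal K$ and determines offsets $c(\epsilon,\eta)$. A saturated successor $w$ of $u$ has

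$$\sqrt{A_w}-s_w=\epsilon^2\eta_u^2,\qquad e_w=\epsilon\eta_u\big(2\sqrt{A_w}-\epsilon^2\eta_u^2\big)^{1/2}.$$

With (6), this shows that all $s_v,e_v,\alpha_v,k_v$ and $H_{ij}$ extend analytically to $\epsilon=0$, where they take the values of Step 2. Below, $O(\epsilon^a)$ means $\epsilon^a$ times a function analytic in $(\epsilon,\eta)$ near $(0,\mathbf 1)$.

**Step 4: derivatives in the source values.** Hold $c$ and all $A_v$ fixed, and treat the source values as independent variables. Write $\partial_z$ for the derivative in the value of source $z$. By (5), $\alpha_v=\phi_v(s_v)$ and $k_v=\psi_v(s_v)$, where

$$\psi_v'=\phi_v,\qquad \phi_v'(s)=\tfrac1\pi(\sqrt{A_v}-s)^{-1/2}(\sqrt{A_v}+s)^{-1/2}.$$

Let $\ell\ge1$. At an unsaturated node, $\phi_v^{(\ell)}(s_v)=O(1)$. At a saturated successor $w$ of $u$,

$$\phi_w^{(\ell)}(s_w)=\gamma_{w,\ell}\,(\epsilon\eta_u)^{1-2\ell}+O(\epsilon^{2-2\ell})\qquad\text{with }\gamma_{w,\ell}>0. \tag{8}$$

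First derivatives of $s_v$ and $k_v$ are $O(1)$, and $\partial_zs_v=\omega(z,v)+O(\epsilon)$. We claim that their derivatives of order $q\ge2$ are $O(\epsilon^{3-2q})$, and argue by induction on the layer. The bound for $s_v$ follows from the previous layer. A derivative of $k_v$ of order $q$ is a sum of terms

$$\psi_v^{(\ell)}(s_v)\prod_{a=1}^{\ell}\partial^{q_a}s_v,\qquad q_a\ge1,\quad \sum_aq_a=q .$$

The term with $\ell=1$ inherits the bound. A term with $\ell\ge2$ is $O(\epsilon^{3-2\ell})\prod_aO(\epsilon^{2-2q_a})=O(\epsilon^{3-2q})$. This proves the claim.

In the same expansion for $\alpha_v$, any term with $\ell<q$ has some $q_a\ge2$, which gains a factor $\epsilon$. Hence

$$\partial_{z_1}\cdots\partial_{z_q}\alpha_v=\phi_v^{(q)}(s_v)\prod_a\partial_{z_a}s_v+O(\epsilon^{2-2q}). \tag{9}$$

Now differentiate $H_{ij}=\Phi_{ij}(\alpha,k)$ a total of $q\ge1$ times. Terms in which two or more factors are differentiated are $O(\epsilon^{2-2q})$, and so are terms in which only one $k_v$ is differentiated. So the derivative is $O(\epsilon^{1-2q})$. For a probe $u'$ of pair $(i,j)$, equations (8) and (9) give more precisely

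$$\Big(\prod_{z\in S_{u'}}\partial_z\Big)H_{ij}=\epsilon^{1-2r}\sum_{u\in W}\Gamma_{u'u}\,\eta_u^{1-2r}+O(\epsilon^{2-2r}), \tag{10}$$

where

$$\Gamma_{u'u}=\sum_{\substack{w\text{ saturated}\\ u\to w}}\beta_w\gamma_{w,r}\,\Omega_{u'}(w).$$

By (7), the matrix $\Gamma$ is strictly diagonally dominant in each column. It is therefore invertible.

**Step 5: derivatives in the pixels.** The sources in $S_{u'}$ share the pair $(i,j)$ and the shift $t$ of $u'$. Write their pixel pairs as $(p_a,p_a+t)$, $a\in[r]$. Let $\mu_a$ be the first channel of $x^i_{p_a}$ and $\mu'_a$ the first channel of $x^j_{p_a+t}$. Define

$$J_{u'}=\Big(\prod_{a=1}^r\partial_{\mu_a}\partial_{\mu'_a}\Big)f .$$

These $2r$ coordinates vanish at $X^*$. So $J_{u'}(X^*,c)$ is the Taylor coefficient of $\prod_a\mu_a\mu'_a$, and we may compute modulo all $\mu_a^2$ and $\mu_a'^2$.

Modulo these squares, every $A_v$ is constant. Among sources between distinct images, only those of pair $(i,j)$ at $(p_a,p_{a'}+t)$ change, and they change by $\mu_a\mu'_{a'}$. Thus only $H_{ii}$, $H_{jj}$ and $H_{ij}$ vary. The Taylor coefficients of the first two do not depend on $(\epsilon,\eta)$. Those of $H_{ij}$ in degree $2q\ge2$ are $O(\epsilon^{1-2q})$ by Step 4.

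The coefficient of $\prod_a\mu_a\mu'_a$ in $H_{ij}$ is a sum, over permutations $\sigma$ of $[r]$, of derivatives in the sources $(p_a,p_{\sigma(a)}+t)$. Now $H_{ij}$ is a sum of terms that each involve a single shift. So such a derivative vanishes unless all differences $p_{\sigma(a)}-p_a$ are equal. These differences sum to zero, so only the identity permutation contributes, and the coefficient is (10).

Expand $\Psi(H)$. Any other contribution to $J_{u'}$ contains at least two nonconstant coefficients of $H_{ij}$, or one of degree less than $2r$, or none. In each case it is $O(\epsilon^{2-2r})$. Therefore

$$\epsilon^{2r-1}J_{u'}\big(X^*,c(\epsilon,\eta)\big)=\Psi_{ij}(H^*)\sum_{u\in W}\Gamma_{u'u}\,\eta_u^{1-2r}+O(\epsilon).$$

The Jacobian of the right side in $\eta$ is invertible at $(0,\mathbf 1)$, and hence at $(\epsilon,\mathbf 1)$ for small $\epsilon>0$. By the chain rule, $\partial J/\partial c$ has rank $|W|$ there. Lemma B.4 finishes the proof. ∎

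## D Proof of Theorem 4.2

### D.1 The Layer Matrix

Within one pair, let $\mathcal B$ be the symmetric matrix with $s^{(h)}=\mathcal Bk^{(h-1)}$, where superscripts denote layers. Then $9\mathcal B=\mathcal B_P\otimes\mathcal B_Q$. Here $\mathcal B_P$ is block diagonal, with one all-ones tridiagonal block of size $P-|t|$ for each integer $|t|<P$.

A block of size $\ell$ has distinct columns unless $\ell=2$, and that size occurs twice. Its eigenvalues are $1+2\cos(\pi a/(\ell+1))$ for $a\in[\ell]$. So it has nullity one if $\ell\equiv2\pmod3$ and is invertible otherwise. There are $\lfloor2P/3\rfloor$ singular blocks. Hence $\mathcal B$ has $(P^2-2)(Q^2-2)$ distinct columns, and

$$\operatorname{rank}\mathcal B=\big(P^2-\lfloor2P/3\rfloor\big)\big(Q^2-\lfloor2Q/3\rfloor\big).$$

### D.2 Upper Bound

Any sum of angles $\theta_v$ in one layer costs one call. Multiply the unit complex numbers $(s_v+\mathrm ie_v)/\sqrt{A_v}$, and use sign tests to count how many multiples of $\pi$ the running sum passes. Then apply $\arccos$ once, to the real part of the product.

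In a layer $h<L$, nodes with equal columns of $\mathcal B$ have the same predecessors and the same successors. They share $s_v$ and $\tau_v$, so the next layer depends on their angles only through the sum. One call per distinct column suffices.

In layer $L$, the vector $\tau^{(L)}$ lies in the column space of $\mathcal B$. Express it in a fixed basis of columns, using arithmetic. The inner product of $\alpha^{(L)}$ with each basis column requires one sum of angles. The total is $M$ calls, on every input in $\mathcal U$.

### D.3 Lower Bound

For each active pair, select one node per distinct column of $\mathcal B$ in each layer $h<L$. In layer $L$, select nodes indexing a basis of columns. The selected set $V_0$ has size $mM$. For $\xi\in\mathbb R^{V_0}$, extended by zero to $V$, write $\partial_\xi=\sum_v\xi_v\,\partial/\partial c_v$.

**Lemma D.1.** *If $\xi\neq0$, then $\partial_\xi f$ is not identically zero on $\mathcal R$.*

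This lemma implies the lower bound. Fix $X_0\in\mathcal U$ at which the denominator of $\Psi(H)$ is nonzero for $c=0$. By Lemma B.3, $\partial_\xi f$ has nonzero restriction to $c=0$. Since $\mathcal U$ is connected, one of its derivatives in $X$ is nonzero at $X_0$. So the linear functionals $\xi\mapsto\partial_\xi J(X_0,0)$, with $J$ ranging over all derivatives of $f$ in $X$, span the dual of $\mathbb R^{V_0}$. Choose $mM$ independent ones, and apply Lemmas B.4 and 4.1.

*Proof of Lemma D.1.* **Leading forms.** The negative of the total degree in $\alpha$ is a valuation on $\mathcal F(\alpha)$. Extend it to the fraction field of $\mathcal S$, which is an algebraic extension. This assigns a degree to every element. Write $[<a]$ for an element of degree less than $a$.

Fix a pair $i<j$. Let $\mathbf z$ be its vector of source values, and let $\mathbf D_h=\operatorname{diag}(\alpha^{(h)})$. Define

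$$\sigma^{(h)}=\mathcal B\mathbf D_{h-1}\mathcal B\cdots\mathbf D_1\mathcal B\mathbf z,\qquad \Pi=\mathbf 1^\top\mathbf D_L\sigma^{(L)},$$

with $\sigma^{(1)}=\mathcal B\mathbf z$. Each entry of $\sigma^{(h)}$ is a nonzero form of degree $h-1$. Let $\nabla_\xi=\sum_v\xi_v\,\partial/\partial\alpha_v$ act on polynomials in $\alpha$. We claim that for $v$ in layer $h$,

$$
\begin{aligned}
s_v&=\sigma_v+[<h-1], & \partial_\xi s_v&=\nabla_\xi\sigma_v+[<h-2],\\
\tau_v&=(h-1)\sigma_v+[<h-1], & \partial_\xi\tau_v&=(h-1)\nabla_\xi\sigma_v+[<h-2].
\end{aligned}
$$

This is clear for $h=1$. If it holds in layer $h$, then $e_v^2=A_v-s_v^2$ gives $\deg e_v=h-1$. By (2) and (5),

$$k_v=\alpha_v\sigma_v+[<h],\qquad \partial_\xi\alpha_v=\xi_v+[<0],\qquad \partial_\xi k_v=\nabla_\xi(\alpha_v\sigma_v)+[<h-1].$$

Substituting into (2) and (3) gives the claim in layer $h+1$. At the output we obtain

$$H_{ij}=(L-1)\Pi+[<L],\qquad \partial_\xi H_{ij}=(L-1)\nabla_\xi\Pi+[<L-1]. \tag{11}$$

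**No cancellation within a layer.** We have $\nabla_\xi\Pi=\sum_h\Pi_h$, where $\Pi_h$ is $\Pi$ with $\mathbf D_h$ replaced by $\Xi_h=\operatorname{diag}(\xi^{(h)})$. We show that $\xi^{(h)}\ne0$ implies $\Pi_h\ne0$.

Let $\boldsymbol\mu=\mathbf z$ if $h=1$, and $\boldsymbol\mu=\mathbf D_{h-1}\sigma^{(h-1)}$ otherwise. Its entries are linearly independent over $\mathbb R$. For $h=L$ we have $\Pi_L=(\mathcal B\xi^{(L)})^\top\boldsymbol\mu$, which is nonzero because the selected columns are independent.

For $h<L$ we have $\Pi_h=\boldsymbol\lambda^\top\mathcal B\,\Xi_h\mathcal B\boldsymbol\mu$, where $\boldsymbol\lambda^\top=\mathbf 1^\top\mathbf D_L\mathcal B\cdots\mathcal B\mathbf D_{h+1}$. The entries of $\boldsymbol\lambda$ are also linearly independent, and they share no variables with $\boldsymbol\mu$. So it suffices to show that

$$\mathcal B\,\Xi_h\mathcal B=\sum_v\xi_v\,\mathbf b_v\mathbf b_v^\top\ne0,$$

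where $\mathbf b_v$ is the column of $\mathcal B$ at $v$. The selected columns are supported on distinct rectangles, each within one shift. Among nodes with $\xi_v\ne0$, take one whose rectangle is maximal under inclusion. The matrix entry indexed by two opposite corners of that rectangle is $\xi_v/81\neq0$.

**No cancellation between layers or pairs.** Suppose $\xi$ is nonzero on the pair. Rescale each $\mathbf D_h$ by $t_h>0$, with $\prod_ht_h=1$. This fixes $\Pi$ and sends $\nabla_\xi\Pi$ to $\sum_h\Pi_h/t_h$. The nonzero $\Pi_h$ are linearly independent, since each omits a different layer. As $L\ge2$, we obtain infinitely many different images. So $\nabla_\xi\Pi$ is transcendental over $\mathcal F(\Pi)$.

Different pairs use disjoint sets of variables $\alpha_v$. Hence the forms $\Pi$ of all pairs $i<j$, together with the forms $\nabla_\xi\Pi$ of the pairs on which $\xi\neq0$, are algebraically independent over $\mathcal F$. By (11), so are the corresponding $H_{ij}$ and $\partial_\xi H_{ij}$. Indeed, give these weights $L$ and $L-1$. The top-weight part of a relation among them would be a relation among the leading forms.

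Finally,

$$\partial_\xi f=\sum\Psi_{ij}(H)\,\partial_\xi H_{ij},$$

where the sum is over the pairs on which $\xi\ne0$. These pairs are active, so by Lemma B.3 each $\Psi_{ij}(H)$ is a nonzero element of $\mathcal F(H)$. The $\partial_\xi H_{ij}$ in the sum are algebraically independent over $\mathcal F(H)$. Therefore $\partial_\xi f\ne0$. ∎
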